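# Retractions in reflective inductive inference of recursive functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A reflective inductive inference machine judges whether its data lie within its competence. Grieser compared four types of such judgements and left two relations open, both concerning consistent learning by total machines.

We settle both: some finitely learnable class admits reflection in the limit, although no consistent learner for it has an optimistic reflection.

We then show that this is the first step of a transfinite hierarchy, obtained by counting withdrawn rejections, and we determine all inclusions between its levels. For consistent learning the hierarchy is strict through all computable ordinals and two steps beyond. For finite learning it ends exactly at $\omega$. We also prove a sharp bound relating the mind changes of a learner to the retractions of its reflection, and we characterize consistent reflection in the limit by running time.

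*Keywords:* Inductive inference; Reflection; Consistent learning; Finite learning; Ordinal mind change bounds

## 1. Motivation and introduction

In Gold's model of learning in the limit [1], a machine reads more and more values of a function and must settle on a program for it. Nothing is promised for functions outside the target class. A user would therefore like to be warned when the data do not fit any function that the machine can learn.

Such a warning is most useful if it is final. This paper asks how much learning power is gained when warnings may be withdrawn, and how often they have to be withdrawn.

### 1.1. Models of self-assessment

A reliable machine [2] reveals failure by diverging. A refuting machine [3,4] announces failure explicitly. Jantke [5] proposed that a machine should instead judge the finite data at hand, and Grieser [6,7] developed this into exact, pessimistic, optimistic and limit reflection. An optimistic reflection never rejects data that fit a learnable function. A limit reflection may do so for a while.

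The main result of [7] is the inclusion diagram of the resulting identification types. Limit reflection is shown there to be stronger than optimistic reflection for consistent learners that may be partial (*CONS*). For total consistent learners (*R-CONS*), two questions remain [7, footnote 1 and Corollary 7]:

1. Is $\textit{R-CONS}^{arb}\textit{-oRefl}$ a proper subset of $\textit{R-CONS}^{arb}\textit{-Refl}$?
2. Is $\textit{R-CONS}^{arb}\textit{-Refl}$ contained in $\textit{CONS}^{arb}\textit{-oRefl}$, or are the two incomparable?

We know of no later answer to either question.

### 1.2. Results and methods

The inclusion in the first question is proper, and the types in the second are incomparable (Corollary 1). The separating class can even be learned from any single example.

More generally, we assign to each reflection a *rank*, which measures how often it withdraws a rejection. Rank 0 corresponds to optimistic reflection. Our main result, Theorem 2, decides every inclusion between the levels of finite and consistent reflective learning, for both canonical and arbitrary order of the data.

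For consistent learning, every increase of a computable ordinal rank adds power. Some classes have reflections, but none of ordinal rank. For some classes, every reflection must even diverge on a recursive function (Theorem 5). These lower bounds also hold against the more liberal learners of Akama and Zeugmann [8], whose consistency may lag behind the data by any fixed delay.

A reflective consistent learner whose hypotheses are counted by an ordinal $\alpha$ never needs rank above $\omega\cdot\alpha$, and this bound is attained (Theorem 6). For finite learning the exact bound is $\omega$ (Theorem 8). Theorem 7 characterizes the top of the consistent hierarchy for canonical order.

Two ingredients of our construction come from [7]. The proof of Theorem 8 there writes running times into the functions of the usual diagonalization against consistent learners (cf. [9]). The proof of Theorem 9 there adds a second function that extends a rejected segment. Its learner tells the two functions apart by a test that may diverge. We instead let the two attacks compete along a single function, and we repeat the competition along a tree. Ordinal counters for mind changes are due to Freivalds and Smith [10]. For generalizations and for counters that need not be computable, see [11,12].

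Section 2 fixes notation, and Section 3 introduces ranks. Section 4 constructs the separating classes and then treats consistent and finite learning.

## 2. Inductive inference

For recursion theory we refer to [13]. Let $\mathcal R$ be the set of total computable functions on $\mathbb N$. Fix a Gödel numbering $\varphi$ with Blum complexity measure $\Phi$. Tuples and finite sequences are coded bijectively by numbers. Proper inclusion is written $\subset$, and incomparability $\#$.

We write $\varepsilon$ for the empty sequence, $|\tau|$ for the length of $\tau$, and $\tau^-$ for $\tau$ without its last element. The prefix relation is $\sqsubseteq$, and its strict version is $\sqsubset$.

A *representation* of $f\in\mathcal R$ is a sequence $((x_n,f(x_n)))_{n\in\mathbb N}$ in which every argument occurs. It is *canonical* if $x_n=n$ for all $n$. A *segment* is a nonempty finite prefix of a representation. We identify $f$ with its canonical representation, and canonical segments with strings of values, so $f^n=f(0)\cdots f(n)$.

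For $\mathcal D\subseteq\mathcal R$, let $[\mathcal D]^c$ be the set of canonical segments of members of $\mathcal D$, and put
$$\operatorname{cl}(\mathcal D)=\{f\in\mathcal R\mid f^n\in[\mathcal D]^c\text{ for all }n\}.$$

An *inductive inference machine* (IIM) is a partial computable map $M$ from segments to programs. It is *consistent on* $\tau$ if $M(\tau)$ is defined and $\varphi_{M(\tau)}(x)=y$ for every example $(x,y)$ in $\tau$.

**Definition 1** (cf. [7]). $\textit{LIM}^{arb}(M)$ is the set of $f\in\mathcal R$ such that $M$ is defined on all segments of $f$ and converges to a program for $f$ on each representation of $f$.

1. $\textit{CONS}^{arb}(M)$ is the set of $f\in\textit{LIM}^{arb}(M)$ on all of whose segments $M$ is consistent. This set is called $\textit{R-CONS}^{arb}(M)$ if $M$ is total, and $\textit{T-CONS}^{arb}(M)$ if $M$ is consistent on all segments.
2. For $M$ equipped with a predicate $d\in\mathcal R$, $\textit{FIN}^{arb}(M)$ is the set of $f\in\textit{LIM}^{arb}(M)$ such that $d(\tau)=1\iff\varphi_{M(\tau)}=f$ for all segments $\tau$ of $f$.

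A class belongs to a type $\mathcal{IT}$ if it is contained in some $\mathcal{IT}(M)$. When the superscript $arb$ is omitted, only canonical representations and segments are considered.

Following [8], for $\delta\in\mathbb N$ we let $\textit{CONS}_\delta(M)$ be the set of $f\in\textit{LIM}(M)$ with $\varphi_{M(f^n)}(x)=f(x)$ whenever $x+\delta\le n$. Thus $\textit{CONS}_0(M)=\textit{CONS}(M)$.

**Definition 2.** A *counter* on a strict partial order $X$ is a map $c$ into the ordinals such that $x<y$ implies $c(y)<c(x)$. The *height* $\operatorname{ht}(X)$ is the least $\alpha$ for which some counter has all its values below $\alpha$. If there is no counter, $\operatorname{ht}(X)=\infty$.

Counters need not be computable. Sets of sequences are always ordered by $\sqsubset$. We use the following standard facts.

- For finite $k$, $\operatorname{ht}(X)\le k$ iff all chains have at most $k$ elements.
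- $\operatorname{ht}(X)=\infty$ iff $X$ has an infinite ascending chain.
- If there is a strictly increasing map $X\to Y$, then $\operatorname{ht}(X)\le\operatorname{ht}(Y)$.
- A decidable set of sequences has height $\infty$ or height below $\omega_1^{CK}$, the least noncomputable ordinal.

## 3. Reflective inductive inference with retractions

We first recall the model of [7]. Given a type $\mathcal{IT}$ and an IIM $M$, a segment is *acceptable* if it is a segment of a member of $\mathcal{IT}(M)$.

A *reflection* for $M$ is a total computable map $R$ from segments to $\{0,1\}$ with two properties. It converges to 1 on all representations of members of $\mathcal{IT}(M)$. It converges to 0 on all representations that have an inacceptable prefix. The latter are exactly the representations of the functions in $\mathcal R\setminus\operatorname{cl}(\mathcal{IT}(M))$.

We say that $R$ *rejects* $\tau$ if $R(\tau)=0$. A reflection is *optimistic* if it rejects no acceptable segment, *pessimistic* if it rejects every inacceptable segment, and *exact* if it is both. Requiring the learner to have an arbitrary, optimistic, pessimistic or exact reflection gives the types $\mathcal{IT}\textit{-Refl}$, $\mathcal{IT}\textit{-oRefl}$, $\mathcal{IT}\textit{-pRefl}$ and $\mathcal{IT}\textit{-eRefl}$, respectively.

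**Theorem 1** ([7, Theorems 1, 2, 7, 8 and Corollaries 1, 2]).

1. $\textit{FIN}=\textit{FIN}^{arb}\subseteq\textit{R-CONS}^{arb}$. *Both* $\textit{R-CONS}$ *and* $\textit{CONS}^{arb}$ *lie between* $\textit{R-CONS}^{arb}$ *and* $\textit{CONS}$.
2. $\textit{R-CONS-eRefl}=\textit{T-CONS}$ *and* $\textit{R-CONS}^{arb}\textit{-eRefl}=\textit{T-CONS}^{arb}$.
3. $\textit{T-CONS}^{arb}\not\subseteq\textit{FIN}$, $\ \textit{T-CONS}\not\subseteq\textit{CONS}^{arb}$, *and* $\textit{CONS}^{arb}\textit{-oRefl}\not\subseteq\textit{R-CONS}$.
4. $\mathcal{IT}\textit{-eRefl}=\mathcal{IT}\textit{-Refl}$ *for* $\mathcal{IT}\in\{\textit{LIM},\textit{LIM}^{arb},\textit{T-CONS},\textit{T-CONS}^{arb}\}$.

**Definition 3.** A *retraction* of $R$ is a segment $\tau$ with $|\tau|\ge2$, $R(\tau^-)=0$ and $R(\tau)=1$. The *rank* of $R$ is the height of its set of retractions. We call $R$ *decisive* if it converges on all representations of all recursive functions.

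The *levels* are the ordinals up to $\omega_1^{CK}$, followed by two symbols:
$$0<1<\dots<\omega<\omega+1<\dots<\omega_1^{CK}<*<\infty .$$
A reflection has ordinal level $\alpha$ if its rank is at most $\alpha$, and level $*$ if it is decisive. Every reflection has level $\infty$. The type $\mathcal{IT}\textit{-Refl}_\alpha$ consists of the classes contained in $\mathcal{IT}(M)$ for some $M$ with a reflection of level $\alpha$.

**Lemma 1.** $\mathcal{IT}\textit{-Refl}_0=\mathcal{IT}\textit{-oRefl}$. *Moreover,* $\mathcal{IT}\textit{-Refl}_\alpha\subseteq\mathcal{IT}\textit{-Refl}_\beta$ *for* $\alpha\le\beta$.

**Proof.** A reflection without retractions that rejects $\tau$ rejects all extensions of $\tau$. Hence $\tau$ is inacceptable. Conversely, an optimistic reflection remains a reflection when its first rejection is made permanent.

For the second assertion, note that divergence produces an infinite chain of retractions. So reflections of ordinal rank are decisive. □

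Let $R$ be a total computable $\{0,1\}$-valued map on canonical segments. We say that $R$ *reflects* $\mathcal D$ if it converges to 1 on $\mathcal D$ and to 0 on $\mathcal R\setminus\operatorname{cl}(\mathcal D)$. The next lemma lets us work with such maps throughout.

**Lemma 2.** *$M$ has a reflection of level $\alpha$ with respect to $\mathcal{IT}$ iff some $R$ of level $\alpha$ reflects $\mathcal{IT}(M)$.*

**Proof.** For canonical types this is the definition. For the other types, restriction to canonical segments gives one direction.

Conversely, let $\tau^c$ be the longest canonical segment whose examples all occur in $\tau$, or $\varepsilon$ if there is none. Put $R'(\tau)=R(\tau^c)$, with $R(\varepsilon)=1$. If $R$ converges on $f$, then $R'$ converges to the same value on every representation of $f$. For each retraction $\tau$ of $R'$ there is a retraction $p(\tau)$ of $R$ with $(\tau^-)^c\sqsubset p(\tau)\sqsubseteq\tau^c$. The map $p$ is strictly increasing, so the rank does not grow. □

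## 4. Results

By Theorem 1(4), all levels coincide for *LIM* and for *T-CONS*, in either order of presentation. It remains to consider
$$\mathfrak T=\{\textit{FIN},\ \textit{FIN}^{arb},\ \textit{R-CONS}^{arb},\ \textit{R-CONS},\ \textit{CONS}^{arb},\ \textit{CONS}\}.$$
We call the first two of these the *finite types* and the other four the *consistent types*.

**Theorem 2** (Main theorem). *Let $\mathcal{IT}_1,\mathcal{IT}_2\in\mathfrak T$, and let $\alpha,\beta$ be levels. Put $\alpha'=\min(\alpha,\omega)$ if $\mathcal{IT}_1$ is a finite type, and $\alpha'=\alpha$ otherwise. Then*
$$\mathcal{IT}_1\textit{-Refl}_\alpha\subseteq\mathcal{IT}_2\textit{-Refl}_\beta\quad\iff\quad\mathcal{IT}_1\subseteq\mathcal{IT}_2\ \text{ and }\ \alpha'\le\beta .$$

The proof is completed in Section 4.3. We begin by passing between identification types. This needs care, because changing the type or the learner may change which segments are acceptable.

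**Lemma 3.** *Let $R$ reflect $\mathcal D$.*

1. *If $\mathcal D\subseteq\textit{CONS}(M)$, there is an IIM $M'$ such that $\mathcal D\subseteq\textit{CONS}(M')$ and $R$ reflects $\textit{CONS}(M')$. If $M$ is total, so is $M'$.*
2. *If $\mathcal D\subseteq\textit{FIN}(M)$, there is a total $M'$ with $\mathcal D=\textit{FIN}(M')=\textit{FIN}^{arb}(M')=\textit{R-CONS}^{arb}(M')$.*

*Consequently, all relations in Theorem 1(1) hold at each level.*

**Proof.** (1) Let $M'(\tau)$ be the program $M(\tau)$, padded injectively with the number of prefixes of $\tau$ that $R$ rejects. Then $\textit{CONS}(M')$ consists of those $f\in\textit{CONS}(M)$ on which $R$ converges to 1. This class contains $\mathcal D$, so $R$ converges to 0 outside its closure.

(2) Let $d$ be the predicate of $M$. Call a canonical segment $\rho$ a *stopping point* if it is minimal with $d(\rho)=1$. Each $f\in\mathcal D$ extends a stopping point $\rho$, and then $f=\varphi_{M(\rho)}$.

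Let $q(\rho)$ be the following program. On input $x$, compute $h=M(\rho)$. Search for $n\ge x$ such that $\varphi_h(0),\dots,\varphi_h(n)$ are defined and $R$ maps this string to 1. If the search succeeds, return $\varphi_h(x)$. The map $q$ is total and computable.

If $\tau^c$ extends a stopping point $\rho$, put $M'(\tau)=q(\rho)$ and $d'(\tau)=1$. Otherwise, let $M'(\tau)$ be a program for the finite partial function given by $\tau$, and put $d'(\tau)=0$. This machine learns $\mathcal D$ in all three senses.

Conversely, let $f\in\textit{LIM}(M')$. Then $f=\varphi_{q(\rho)}=\varphi_{M(\rho)}$ for a stopping point $\rho\sqsubset f$, and $R$ outputs 1 infinitely often on $f$. Hence $f\in\operatorname{cl}(\mathcal D)$, so some $g\in\mathcal D$ extends $\rho$. Now $g=\varphi_{M(\rho)}=f$.

For the last assertion, use Lemma 2. Part (2) covers the finite types, and part (1) covers the passage from arbitrary to canonical order. Dropping the totality requirement changes nothing about a given machine. □

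### 4.1. The separating classes

A *plan* is a pair $P=(S,n)$. Here $S$ is a nonempty decidable set of nonempty finite sequences, closed under nonempty prefixes, and $n:S\to\mathbb N\setminus\{0\}$ is computable.

The *rounds* of $P$ are the pairs $(u,k)$ with $u\in S$ and $1\le k\le n(u)$. We put $(u,k)<(v,l)$ if $u\sqsubset v$, or if $u=v$ and $k<l$. Let $\operatorname{ht}(P)$ be the height of this order.

Fix $e=\langle i,j,\delta\rangle$. We regard $\varphi_i$ as a learner with delay $\delta$, and $\varphi_j$ as its reflection. For $v\in S$ and $a\in\mathbb N$, write $a_v$ for the number $\langle e,v,a\rangle$. We call $(e,v)$ its *label* and $a$ its *entry*. The string of $m$ copies of $a_v$ is written $a_v^m$.

A round $(v,k)$ extends a nonempty current string as follows.

**Search.** Let $\tau$ be the current string. Look for the least $t$ such that, for some $b\in\{0,1\}$, one of these decidable conditions holds:

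- **(A)** $\Phi_i(\tau)\le t$, $\ \Phi_i(\tau b_v^{\delta+1})\le t$, and $\varphi_i(\tau)\ne\varphi_i(\tau b_v^{\delta+1})$.
- **(B)** For some $m$ with $1\le m\le t$, we have $\Phi_j(\tau b_v^m)\le t$ and $\varphi_j(\tau b_v^m)=0$.

If (A) holds for this $t$, append $b_v^{\delta+1}t_v$ and start a new search. Otherwise, append $b_v^m$ and go to Wait. In both cases the least witnesses are used.

**Wait.** Let $\tau$ be the current string. For $s=1,2,\dots$, do the following. Append $0_v$. Then end the round if $\Phi_j(\tau0_v^l)\le s$ and $\varphi_j(\tau0_v^l)=1$ for some $l$ with $1\le l\le s$.

For $u\in S$ we define a partial computable function $f_{e,u}$ by listing its values. Start with the empty string. For each nonempty prefix $v$ of $u$, in order of length, append $0_v$ and execute the rounds $(v,1),\dots,(v,n(v))$. If all these rounds end, call the resulting string $\sigma_{e,u}$ and append $0_u$ forever. Finally, put
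$$\mathcal C_P=\{f_{e,u}\mid e\in\mathbb N,\ u\in S,\ f_{e,u}\text{ is total}\}.$$

To count hypotheses, let $\operatorname{Hyp}(M)$ be the set of segments $\tau$ such that $M(\tau)$ is defined and either $|\tau|=1$, or $M(\tau^-)$ is defined and differs from $M(\tau)$. Put $\operatorname{mc}(M)=\operatorname{ht}(\operatorname{Hyp}(M))$. The first hypothesis is counted, so a total machine with at most $k$ mind changes on every input has $\operatorname{mc}(M)\le k+1$.

**Theorem 3.** *Let $P=(S,n)$ be a plan.*

1. *There is a total IIM $M_P$ with $\textit{R-CONS}^{arb}(M_P)=\mathcal C_P$ and $\operatorname{mc}(M_P)\le\operatorname{ht}(S)$. If all members of $S$ have length 1, then also $\textit{FIN}^{arb}(M_P)=\mathcal C_P$.*
2. *$\mathcal C_P$ is reflected by some $R_P$ of rank at most $\operatorname{ht}(P)$. If $S$ has no computable infinite path, then $R_P$ is decisive.*

**Proof.** (1) The machine stores the label $(e,v)$ of the first value it sees. If $v\notin S$, it forever outputs a fixed program for the empty function. Otherwise, it replaces the stored label $(e,v)$ whenever it sees a label $(e,w)$ with $v\sqsubset w\in S$. It always outputs a fixed program for $f_{e,v}$, where $(e,v)$ is the stored label.

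This machine is total. Each mind change properly extends $v$, so $\operatorname{mc}(M_P)\le\operatorname{ht}(S)$. Every total function that it conjectures lies in $\mathcal C_P$, so it learns nothing outside $\mathcal C_P$.

Let $f=f_{e,u}\in\mathcal C_P$, with $u$ as short as possible. The labels occurring in $f$ are exactly the $(e,v)$ with $\varepsilon\ne v\sqsubseteq u$, and $M_P$ stores the longest one seen. For $v\sqsubset u$, the string $\sigma_{e,v}$ is a prefix of both $f$ and $f_{e,v}$. It contains all values of $f$ with a label $(e,w)$ such that $w\sqsubseteq v$. Hence $M_P$ is consistent on all segments of $f$. Once the label $(e,u)$ has appeared, the hypothesis is correct and stays fixed.

If all members of $S$ have length 1, the first hypothesis is correct, and we take $d\equiv1$.

(2) We describe a *monitor*, which has access to a function $f$ and maintains a flag, initially 1. It reads $e$ from $f(0)$ and simulates the construction, letting $f$ choose the path through $S$. It starts with $u=\varepsilon$ and the empty current string.

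At the start, and after each round $(u,n(u))$, it reads the first value of $f$ beyond the current string.

- If this value is $0_v$ for some $v\in S$ with $v^-=u$, it sets $u:=v$, appends $0_v$, and executes the rounds of $v$.
- Otherwise, if $u\neq\varepsilon$, it appends $0_u$ forever.
- Otherwise, it gives up.

Each appended value is compared at once with the corresponding value of $f$, and the monitor gives up at the first mismatch. To give up means to set the flag to 0 and idle forever. Apart from this, the flag is changed by two rules only.

- Before a search from $\tau$, the monitor reads the entry $t_0$ of $f(|\tau|+\delta+1)$. This is the position where case (A) would record $t$. If no $t\le t_0$ succeeds, it sets the flag to 0 and continues the search.
- On entering Wait, it sets the flag to 1.

To compute $R_P(\tau)$, run the monitor for $|\tau|$ steps, stopping earlier if it asks for a value beyond $\tau$, and return the flag. Along any function, the lengths of these runs are nondecreasing and unbounded. So whenever the flag converges, $R_P$ converges to the same value.

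*Convergence to 1.* Let $f\in\mathcal C_P$. The monitor reproduces the construction of $f$, finds no mismatch, and completes every search. In a search ending with (A) we have $t=t_0$, so the flag is not lowered. Any other search is followed by Wait, which sets the flag to 1. This happens at most once per round, and the construction of $f$ has finitely many rounds. So the flag converges to 1.

*Convergence to 0.* Suppose the flag does not converge to 0 on $f\in\mathcal R$. Then the monitor never gives up, and none of its searches runs forever. It therefore appends infinitely many values, all agreeing with $f$. If $u$ reaches a final value, then $f=f_{e,u}\in\mathcal C_P$. Otherwise, $f$ has arbitrarily long prefixes of the form $\sigma_{e,u}$. Each of these extends to $\sigma_{e,u}0_u^\omega\in\mathcal C_P$. In both cases $f\in\operatorname{cl}(\mathcal C_P)$.

*Rank.* Map each retraction $\tau$ of $R_P$ to the round in which the flag was last raised during the run on $\tau$. If $\tau\sqsubset\tau'$ are retractions, the flag is lowered and raised again between the ends of the two runs. A round raises the flag at most once, so the map is strictly increasing. Hence the rank is at most $\operatorname{ht}(P)$.

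Finally, suppose that $R_P$ diverges on some $f\in\mathcal R$. Then the monitor executes infinitely many rounds, and its values of $u$ form a computable infinite path through $S$. □

No other consistent learner allows a better reflection, even with delay.

**Theorem 4.** *Let $P=(S,n)$ be a plan and $\delta\in\mathbb N$. Suppose that $\mathcal C_P\subseteq\mathcal D=\textit{CONS}_\delta(M)$ and that $R$ reflects $\mathcal D$. Then the retractions of $R$ that lie in $[\mathcal C_P]^c$ already have height at least $\operatorname{ht}(P)$. If $S$ has a computable infinite path, then $R$ is not decisive.*

**Proof.** Let $M=\varphi_i$, $R=\varphi_j$ and $e=\langle i,j,\delta\rangle$. We show that every round $(v,k)$ started in the construction of any $f_{e,u}$ ends.

*Every search succeeds.* Let $\tau$ be the current string. Suppose that $\tau0_v^{\delta+1}$ and $\tau1_v^{\delta+1}$ both lie in $[\mathcal D]^c$. Then $M$ is defined on these strings and on $\tau$. Its hypotheses on the two extensions compute different values at the argument $|\tau|$. One of them thus differs from $M(\tau)$, and (A) holds for large $t$. Otherwise, $\tau b_v^\omega\in\mathcal R\setminus\operatorname{cl}(\mathcal D)$ for some $b$. Then $R$ converges to 0 on this function, and (B) holds for large $t$.

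*The round reaches Wait.* If not, infinitely many searches end with (A). Then $f_{e,u}$ is total and lies in $\mathcal C_P\subseteq\mathcal D$. But $M$ changes its mind infinitely often on it, a contradiction.

*Wait ends.* If not, then $f_{e,u}=\tau0_v^\omega\in\mathcal C_P\subseteq\mathcal D$, where $\tau$ is the string on entering Wait. But $R$ rejects all $\tau0_v^l$ with $l\ge1$, a contradiction.

So all rounds end, and all $f_{e,u}$ are total. In each round, $R$ rejects the string with which Wait is entered, and maps a longer prefix of the round's final string to 1. Hence each round $(v,k)$ yields a retraction $r(v,k)\in[\mathcal C_P]^c$ that properly extends the round's initial string and is a prefix of its final string. The course of this round does not depend on the choice of $u\sqsupseteq v$. Therefore $r$ is a strictly increasing map on the rounds, which proves the first assertion.

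Given a computable infinite path through $S$, the union of the strings $\sigma_{e,u}$ along it is a recursive function. Infinitely many of its prefixes are retractions of $R$. □

### 4.2. Consistent learning

**Theorem 5.** *For all levels $\beta<\alpha$, we have* $\textit{R-CONS}^{arb}\textit{-Refl}_\alpha\setminus\textit{CONS-Refl}_\beta\ne\emptyset$.

**Proof.** In each case we take $n\equiv1$ and apply Theorems 3 and 4.

*Case 1: $\beta<\omega_1^{CK}$.* Fix a computable well-order $\prec$ of type $\beta+1$. Let $o(a)$ be the order type of the predecessors of $a$. Let $S$ consist of the nonempty $\prec$-descending sequences. The map $(a_1,\dots,a_r)\mapsto o(a_r)$ is a counter on $S$. By induction on $o(a_r)$, every counter is pointwise at least as large. So $\operatorname{ht}(P)=\beta+1\le\alpha$.

*Case 2: $\beta=\omega_1^{CK}$.* Let $S$ be Kleene's decidable infinite binary tree without a computable infinite path, with the root removed. Then $R_P$ is decisive, and $\operatorname{ht}(P)=\infty$ by König's lemma.

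*Case 3: $\beta=*$.* Let $S=\{0^m\mid m\ge1\}$, which has a computable infinite path. □

In Case 1, the map from retractions to rounds in the proof of Theorem 3 is computable. So these separations also hold if counters must be computable, as in [10]. Case 3 concerns the sequences on which the definition in [7] lets a reflection behave freely. It shows that demanding convergence on them would cost learning power.

Next, we relate the rank to the mind changes of the learner. The following lemma postpones retractions until they have been confirmed.

**Lemma 4.** *Let $R$ reflect $\mathcal D$, let $V\supseteq[\mathcal D]^c$ be recursively enumerable, and let $A$ be the set of retractions of $R$ in $V$. Then $\mathcal D$ is reflected by some $R'$ of rank at most $\operatorname{ht}(A)$.*

**Proof.** Put $R'(\tau)=1$ iff $R(\tau)=1$ and every retraction $\rho\sqsubseteq\tau$ of $R$ is enumerated into $V$ within $|\tau|$ steps. Along $f\in\mathcal D$, $R$ has finitely many retractions, all in $V$. So $R'$ converges to 1 on $f$. Since $R'\le R$, it follows that $R'$ reflects $\mathcal D$.

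Let $\tau$ be a retraction of $R'$. Some prefix of $\tau$ is a retraction of $R$, since otherwise $R'(\tau^-)=1$. Let $p(\tau)$ be the longest such prefix. Then $p(\tau)\in A$.

Suppose $\tau\sqsubset\tau'$ are retractions of $R'$ with $p(\tau)=p(\tau')$. Then $R((\tau')^-)=1$, and all retractions of $R$ below $\tau'$ are enumerated within $|\tau|$ steps. This gives $R'((\tau')^-)=1$, a contradiction. So $p$ is strictly increasing. □

**Theorem 6.** *Let $1\le\alpha<\omega_1^{CK}$.*

1. *If $M$ has a reflection with respect to a consistent type and $\operatorname{mc}(M)\le\alpha$, then it has one of rank at most $\omega\cdot\alpha$.*
2. *Some class is learned by a reflective $\textit{R-CONS}^{arb}$-machine $M$ with $\operatorname{mc}(M)\le\alpha$, but lies in no $\textit{CONS-Refl}_\beta$ with $\beta<\omega\cdot\alpha$.*

**Proof.** (1) Let $\mathcal D$ be the class learned by $M$, and let $R$ reflect $\mathcal D$. If $f\in\operatorname{cl}(\mathcal D)$, then all segments of $f$ are acceptable, so $M$ is consistent on them. Since $\operatorname{mc}(M)<\infty$, the machine converges on each representation of $f$. By consistency, its last hypothesis is correct. Hence $\operatorname{cl}(\mathcal D)=\mathcal D$, and $R$ is decisive.

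Let $V$ be the set of canonical segments on all of whose nonempty prefixes $M$ is consistent. It is recursively enumerable and contains $[\mathcal D]^c$. Define $A$ as in Lemma 4.

For $\tau\in A$, let $\rho(\tau)$ be its longest prefix in $\operatorname{Hyp}(M)$. Then $\tau$ is a prefix of $\varphi_{M(\rho(\tau))}$. Only finitely many $\tau\in A$ can share a value $\rho$. Otherwise $\varphi_{M(\rho)}$ would be total, and $R$ would diverge on it.

Let $m(\tau)$ be the number of $\tau'\in A$ with $\tau\sqsubset\tau'$ and $\rho(\tau')=\rho(\tau)$. Let $c$ be a counter on $\operatorname{Hyp}(M)$ with values below $\alpha$. Then
$$\tau\longmapsto\omega\cdot c(\rho(\tau))+m(\tau)$$
is a counter on $A$ with values below $\omega\cdot\alpha$. Now apply Lemma 4.

(2) Fix a computable well-order $\prec$ of type $\alpha$, with $o$ as above. Let $S$ consist of the nonempty sequences
$$u=(\langle a_1,m_1\rangle,\dots,\langle a_r,m_r\rangle)\quad\text{with}\quad a_1\succ\dots\succ a_r,$$
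and put $n(u)=m_r+1$. Then $\operatorname{ht}(S)\le\alpha$.

The map $c(u,k)=\omega\cdot o(a_r)+(n(u)-k)$ is a counter on the rounds. Its values are exactly the ordinals below $\omega\cdot\alpha$. Every ordinal below $c(u,k)$ is attained at a later round, either of $u$ or of an immediate extension of $u$. By induction, every counter is pointwise at least $c$. So $\operatorname{ht}(P)=\omega\cdot\alpha$, and Theorems 3 and 4 apply. □

We close this subsection by characterizing the top level for canonical order. The form of the result follows the complexity-theoretic characterizations of reliable learning [2] and of consistent learning [8].

An *operator* is an oracle machine $\Theta$ such that $\Theta(f)(x)$ is defined for all $f\in\mathcal R$ and all $x$. For an IIM $M=\varphi_i$ and a canonical segment $\tau$, put
$$T_M(\tau)=\Phi_i(\tau)+\sum_{x<|\tau|}\Phi_{M(\tau)}(x)$$
if $M$ is consistent on $\tau$, and $T_M(\tau)=\infty$ otherwise. The relation $T_M(\tau)\le s$ is decidable.

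**Theorem 7.** *A class $\mathcal C$ lies in $\textit{CONS-Refl}$ iff there are an IIM $M$ and an operator $\Theta$ such that $\mathcal C\subseteq\textit{CONS}(M)$ and every $f\in\mathcal C$ satisfies*
$$T_M(f^x)\le\Theta(f)(x)\quad\text{for all but finitely many }x.$$
*The same holds for $\textit{R-CONS-Refl}$, with $M$ total.*

**Proof.** *Necessity.* Let $R$ reflect $\textit{CONS}(M)\supseteq\mathcal C$. Let $\Theta(f)(x)$ be the least $s\ge x$ with $T_M(f^x)\le s$ or $R(f^s)=0$. If $T_M(f^x)=\infty$, then $f^x$ is inacceptable. So $s$ exists for every $f\in\mathcal R$. For $f\in\mathcal C$, the bound holds at all $x$ beyond the last rejection.

*Sufficiency.* Call $y$ *late* for $f$ if $T_M(f^y)>\Theta(f)(y)$. Let $L(f^x)$ count the late $y\le x$ for which $\Theta(f)(y)$ halts within $x$ steps and queries only arguments up to $x$. Then $L$ is total and computable. It converges on $f\in\mathcal R$ iff only finitely many positions are late.

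We define an IIM $N$ that is either awake or asleep, and initially awake. If $N$ is asleep and $f(x)=0$, it stays asleep and outputs a program for $f^x0^\omega$ that depends only on this function. In all other cases, position $x$ is called *active*. Then $N$ outputs $M(f^x)$ and forms the pair $(M(f^x),L(f^x))$. It falls asleep if there is a preceding active position and the pair formed there was different. Otherwise it is awake after $x$. If $M$ is total, so is $N$.

A monitor, with flag initially 1, visits the active positions $x$ in order and computes $\Theta(f)(x)$. If $x$ is late, it lowers the flag, waits until $T_M(f^x)$ turns out to be finite, and raises the flag again. Having passed $x$, it can compute $M(f^x)$ and look for the next active position. Obtain $R$ from the flag as in the proof of Theorem 3.

Call $f\in\mathcal R$ *sound* if $T_M(f^x)<\infty$ at all active positions $x$. If $f$ is not sound, $R$ converges to 0 on it. If $f$ is sound, $N$ is consistent on all its segments. Let $\mathcal D$ be the class of sound functions on which $N$ falls asleep only finitely often. It contains $\mathcal C$, since $M$ and $L$ converge on $\mathcal C$.

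On $f\in\mathcal D$, either $N$ eventually sleeps forever, or it is eventually always awake and both $M$ and $L$ converge. In both cases $N$ converges, and only finitely many active positions are late. So $f\in\textit{CONS}(N)$, and $R$ converges to 1 on $f$.

If $f$ is sound but not in $\mathcal D$, then $N$ falls asleep at infinitely many $x$. For each of them, $f^x0^\omega\in\mathcal D$. Hence $f\in\operatorname{cl}(\mathcal D)$. Thus $R$ reflects $\mathcal D$, and Lemma 3(1) finishes the proof. □

### 4.3. Finite learning

**Theorem 8.**

1. $\textit{FIN}^{arb}\textit{-Refl}_{k+1}\setminus\textit{CONS-Refl}_k\ne\emptyset$ *for every* $k\in\mathbb N$.
2. $\textit{FIN}^{arb}\textit{-Refl}_\omega\setminus\bigcup_{k\in\mathbb N}\textit{CONS-Refl}_k\ne\emptyset$.
3. $\textit{FIN-Refl}=\textit{FIN-Refl}_\omega$.

**Proof.** For (1), let $S$ consist of one sequence of length 1, with $k+1$ rounds. For (2), let $S$ consist of all sequences $(m)$ of length 1, with $n((m))=m+1$. These plans have heights $k+1$ and $\omega$. Apply Theorems 3 and 4.

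For (3), let $R$ reflect $\mathcal D=\textit{FIN}(M)$, and define stopping points as in the proof of Lemma 3. Every member of $\mathcal D$ extends a stopping point. So we may assume that $R$ rejects all segments that extend none.

Let $V$ contain these segments, together with every $\tau$ that extends a stopping point $\rho$ and is a prefix of $\varphi_{M(\rho)}$. Then $V$ is recursively enumerable and contains $[\mathcal D]^c$. Each member of the set $A$ from Lemma 4 extends a stopping point.

Suppose that infinitely many members of $A$ extend the same stopping point $\rho$. Then $g=\varphi_{M(\rho)}$ is total and extends $\rho$, and $R$ diverges on $g$. So $g\in\operatorname{cl}(\mathcal D)\setminus\mathcal D$. But then some member of $\mathcal D$ extends $\rho$, and this member equals $\varphi_{M(\rho)}=g$, a contradiction.

Hence each $\tau\in A$ has finitely many proper extensions in $A$. Their number is a counter, so $\operatorname{ht}(A)\le\omega$. Now apply Lemma 4. □

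*Remark.* Corollary 3(4) of [7] states $\textit{FIN-}\lambda\textit{Refl}\subset\textit{T-CONS-}\lambda\textit{Refl}$ for all four reflection types, which would contradict Theorem 8(1). That item must be restricted to exact and pessimistic reflection, as Theorem 12 of [7] already shows. We do not use it.

**Proof of Theorem 2.** Suppose first that $\mathcal{IT}_1\subseteq\mathcal{IT}_2$ does not follow from Theorem 1(1). Then one of three cases occurs:

- $\mathcal{IT}_1$ is a consistent type and $\mathcal{IT}_2$ is a finite type.
- $\mathcal{IT}_1\in\{\textit{R-CONS},\textit{CONS}\}$ and $\mathcal{IT}_2\subseteq\textit{CONS}^{arb}$.
- $\mathcal{IT}_1\in\{\textit{CONS}^{arb},\textit{CONS}\}$ and $\mathcal{IT}_2\subseteq\textit{R-CONS}$.

In each case, Theorem 1(2),(3) and Lemmas 1 and 3 give a class in $\mathcal{IT}_1\textit{-Refl}_0\setminus\mathcal{IT}_2$. So both sides of the equivalence are false.

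Now let $\mathcal{IT}_1\subseteq\mathcal{IT}_2$ follow from Theorem 1(1). By Theorem 8(3) and Lemmas 1 and 3, we have $\mathcal{IT}_1\textit{-Refl}_\alpha=\mathcal{IT}_1\textit{-Refl}_{\alpha'}$. If $\alpha'\le\beta$, the same lemmas give the claimed inclusion.

If $\beta<\alpha'$, there is a class in $\mathcal{IT}_1\textit{-Refl}_{\alpha'}\setminus\textit{CONS-Refl}_\beta$. It comes from Theorem 5 when $\mathcal{IT}_1$ is a consistent type, and from Theorem 8(1) when it is a finite type. Since $\mathcal{IT}_2\textit{-Refl}_\beta\subseteq\textit{CONS-Refl}_\beta$, the inclusion fails. □

Taking the levels $0$ and $\infty$ in Theorem 2 answers both questions from Section 1.1.

**Corollary 1.**

1. $\textit{R-CONS}^{arb}\textit{-oRefl}\subset\textit{R-CONS}^{arb}\textit{-Refl}$ *and* $\textit{R-CONS-oRefl}\subset\textit{R-CONS-Refl}$.
2. $\textit{CONS}^{arb}\textit{-oRefl}\ \#\ \textit{R-CONS}^{arb}\textit{-Refl}$ *and* $\textit{CONS-oRefl}\ \#\ \textit{R-CONS-Refl}$.
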